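# Orthobases of Ridge Functions in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Must one choose between ridge functions and orthogonality? Ridgelets come either as frames of true ridge functions, or as an orthobasis whose elements are not ridge functions. We show that in the plane one can have both properties, and we find the price. We construct an explicit orthobasis of ridge polynomials on the disk, in which every function supported in a smaller disk has coefficients at least as sparse as its ridgelet transform. All but an arbitrarily small fraction of the elements are localized like ridgelets. The exceptions cannot be removed: no orthobasis of ridge functions on the disk is uniformly localized with moments of order $m>1$, whereas every order $m<1$ is attained. Finally, existence does not depend on symmetry. Every convex polygon and every $C^2$ oval of positive curvature has an orthobasis of ridge functions, although triangles and ovals do not even have a Riesz basis of exponentials.

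## §1. Introduction

### 1.1 Two kinds of ridgelets

Put $u_\theta=(\cos\theta,\sin\theta)$. A ridge function is a function of $u_\theta\cdot x$, and a ridgelet is the ridge function
$$\psi_{a,\theta,b}(x)=a^{-1/2}\psi\big((u_\theta\cdot x-b)/a\big),$$
where $\psi$ is a wavelet. The survey of Candès [3] presents two discrete systems side by side. The first is a frame of ridgelets [2]. Thresholding in this frame is offered as a constructive substitute for neural networks, but it synthesizes with the dual frame, which is not explicit and need not consist of ridge functions. The second is Donoho's orthobasis [6]. Its elements are not ridge functions, and neither are those of later tight frames [8].

On the whole plane this cannot be helped, since no nonzero ridge function is square integrable. The approximation problems of [3], however, are posed on bounded domains. Is there an orthobasis of true ridge functions which does the work of ridgelets there?

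### 1.2 Earlier work

Two sources of orthogonal ridge functions are classical. The first is exponentials. Among convex planar domains, only parallelograms and centrally symmetric hexagons have an orthobasis of exponentials [9]. Ortega-Cerdà [16] and Wan [19] recently proved that disks and triangles have no Riesz basis of exponentials, and [16] covers all $C^2$ convex domains.

The second is the basis of Chebyshev ridge polynomials on the disk, due to Logan and Shepp [12]. Like sinusoids, its elements are spread over the whole domain. There is also an orthonormal finite ridgelet transform [5], whose lines are those of a finite field and wrap around the image.

We know of no earlier orthobasis of ridge functions with the approximation properties of ridgelets. Nor do we know of one on any convex planar domain other than ellipses and the tiles just mentioned.

### 1.3 Our claim

We prove three results.

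- On the disk there is an explicit orthobasis of ridge functions with ridgelet sparsity (Theorem 3.1). Keeping $n$ terms gives a sum of $n$ ridge functions, and attains the rates of [3] on the ridge spaces with no logarithmic loss.
- No orthobasis on the disk consists of uniformly localized ridgelets. Theorem 4.2 finds the critical order of localization.
- Orthobases of ridge functions exist on all convex polygons and positively curved ovals (Theorem 5.1).

Throughout, $C$ and $c$ are positive constants which may change from line to line.

## §2. Ridge Functions and Their Traces

### 2.1 Orthogonality is decided on the boundary

Let $\Omega$ be bounded, open and convex, and let $\rho=\gamma'(u_\theta\cdot x)\in L_2(\Omega)$. Then $\gamma(u_\theta\cdot x)\in H^1(\Omega)$. We call its boundary value $G$, defined up to a constant, the *trace* of $\rho$.

For $v,\tilde v\in H^1(\Omega)$ with boundary values $G,\tilde G$, Green's formula shows that
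$$\omega(G,\tilde G):=\int_\Omega\det(\nabla v,\nabla\tilde v)=\oint G\,d\tilde G$$
depends only on $G$ and $\tilde G$. For two ridge functions it reads
$$\omega(G,\tilde G)=\sin(\tilde\theta-\theta)\int_\Omega\rho\tilde\rho. \tag{2.1}$$
Thus real ridge functions with different directions are orthogonal exactly when $\omega$ vanishes on their traces.

### 2.2 The disk

Let $D$ be the unit disk and $U_{\tau-1}(\cos\phi)=\sin\tau\phi/\sin\phi$. For integers $\tau\ge1$ put $V_{\tau,\theta}=\pi^{-1/2}U_{\tau-1}(u_\theta\cdot x)$. By [12], the $V_{\tau,\theta}$ with $\tau$ fixed span a space $\mathcal V_\tau$ of dimension $\tau$, the space $L_2(D)$ is the orthogonal sum of the $\mathcal V_\tau$, and
$$\langle V_{\tau,\theta},V_{\tau,\theta'}\rangle=\frac{\sin\tau(\theta-\theta')}{\tau\sin(\theta-\theta')}. \tag{2.2}$$
Every ridge function has an expansion $\rho=\sum_\tau\alpha_\tau V_{\tau,\theta}$. Its trace at the point $u_\xi$ is $H(\xi-\theta)$, where
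$$H(\phi)=\gamma(\cos\phi)=\text{const}+\pi^{-1/2}\sum_\tau\alpha_\tau\tau^{-1}\cos\tau\phi. \tag{2.3}$$
In particular $\|\rho\|_2^2=\int_0^{2\pi}|H'|^2$.

## §3. An Orthobasis for the Disk

### 3.1 Pairing the degrees

Logan and Shepp use $\tau$ equispaced directions in $\mathcal V_\tau$. These change with $\tau$, so one cannot combine neighboring degrees into a localized profile. We pair the degrees so that a whole octave shares its directions. The device is related to interlaced sampling in tomography [17].

For $j\ge1$ let $B_j$ be the set of integers in $[2^j,3\cdot2^{j-1})$, and put
$$N_j=3\cdot2^j-1,\qquad \tau^*=N_j-\tau,\qquad \theta_{j\ell}=\pi\ell/N_j\quad(0\le\ell<N_j).$$
The pairs $\{\tau,\tau^*\}$, $\tau\in B_j$, partition the integers of $[2^j,2^{j+1})$. Define
$$E_{j,\ell,\tau}=\sqrt{\tau/N_j}\;V_{\tau,\theta_{j\ell}}+(-1)^\ell\sqrt{\tau^*/N_j}\;V_{\tau^*,\theta_{j\ell}}.$$
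These are unit vectors. For $\ell\ne\ell'$ and $\vartheta=\pi(\ell-\ell')/N_j$, (2.2) gives
$$\langle E_{j,\ell,\tau},E_{j,\ell',\tau}\rangle=\frac{\sin\tau\vartheta+(-1)^{\ell-\ell'}\sin(N_j-\tau)\vartheta}{N_j\sin\vartheta}=0.$$
Since $\tau+\tau^*=N_j$, they form an orthobasis of $\mathcal V_\tau\oplus\mathcal V_{\tau^*}$.

### 3.2 Localizing the profiles

For fixed $(j,\ell)$ all the $E_{j,\ell,\tau}$ have the same direction. We may therefore recombine them with any orthobasis of $\ell_2(B_j)$. We use local cosines [4] on a Whitney partition, as is done for another purpose in [10].

Cut $B_j$ into blocks of lengths $1,1,2,4,\dots,2^{j-3}$, followed by the same lengths in reverse order. For $j\le3$ all blocks have length one. View a block as an interval $I=[a_I,a_I+L]$ with half-integer ends, and set
$$b_{I,k}(\tau)=\sqrt{2/L}\;w_I(\tau)\cos\big(\phi_k(\tau-a_I)\big),\qquad \phi_k=\pi(k+\tfrac12)/L,\quad 0\le k<L.$$
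Here $w_I$ is the usual smooth bell. It extends past a breakpoint by a quarter of the shorter adjacent length, and past an end of $B_j$ by $1/4$, so it reaches no integer outside $B_j$. Its derivative of order $n$ is $O(L^{-n})$. These vectors form an orthobasis of $\ell_2(B_j)$, see [14, §8.4].

Our basis consists of the constant $\pi^{-1/2}$ and the ridge polynomials
$$\rho_\mu=\sum_{\tau\in B_j}b_{I,k}(\tau)E_{j,\ell,\tau},\qquad\mu=(j,\ell,I,k). \tag{3.1}$$
In the variable $\phi$, such an element oscillates at frequency about $2^j$ in a band of width about $1/L$. We write $\kappa_\mu=2^{-j}L$. At each scale, the elements with $\kappa_\mu<\epsilon$ form a fraction $O(\epsilon)$ of the total.

### 3.3 Thresholding

Fix a real even Schwartz function $\psi$, with $\hat\psi$ supported in $1/2\le|t|\le2$ and $\sum_{j\in\mathbb Z}|\hat\psi(2^{-j}t)|^2/|2^{-j}t|=1/(4\pi)$ for $t\neq0$. Put $R_j(\theta,b)=\langle f,\psi_{2^{-j},\theta,b}\rangle$. For compactly supported $f\in L_2$, the reproducing formula [3, (2.8)] gives
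$$f=f_0+\sum_{j\ge0}4^j\int_0^{2\pi}\!\!\int_{\mathbb R}R_j(\theta,b)\,\psi_{2^{-j},\theta,b}\,db\,d\theta, \tag{3.2}$$
where $f_0$ has spectrum in the unit disk and $\|f_0\|_2\le\|f\|_2$.

At scale $j\ge0$, cut the $(\theta,b)$ domain into cells $Q$ of size $2\pi2^{-j}\times2^{-j}$. As in [3, (9.11)], let $\beta_Q=4^j\iint_Q|R_j|$. Let $c(f)$ be the coefficient sequence of $f$ in our basis.

**Theorem 3.1.** *The system (3.1), together with the constant, is an orthobasis of $L_2(D)$. Let $r<1$ and $0<p<2$. Every $f\in L_2$ vanishing outside $rD$ obeys*
$$\|c(f)\|_{\ell_p}\le C_{p,r}\big(\|f\|_2+\|\beta\|_{\ell_p}\big).$$
*The same holds with weak $\ell_p$ on both sides.*

The first assertion has been proved. The second rests on the following estimate, whose proof is in the Appendix. Let $\chi\in C_0^\infty(r'D)$ with $r'<1$. Let $\Phi$ be a bi-Lipschitz map of $\mathbb R$ which equals $\arccos$ on $[-r',r']$.

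**Lemma 3.2.** *Let $\psi$ be any Schwartz function with all moments zero. Let $0<a\le1$ and $\vartheta=\theta-\theta_{j\ell}\in[-\pi/2,\pi/2]$, and put $\Lambda=2^ja+(2^ja)^{-1}+|\vartheta|/a$. For every $M$,*
$$|\langle\chi\psi_{a,\theta,b},\rho_\mu\rangle|\le C_M\,\kappa_\mu^{1/2}\,\Lambda^{-M}\big(1+L|\Phi(b)-\phi_k|\big)^{-M}. \tag{3.3}$$
*Also $|\langle\chi h,\rho_\mu\rangle|\le C_M2^{-jM}\|h\|_{C^{2M}}$ for smooth $h$ and integers $M\ge1$.*

The restriction on $\vartheta$ is harmless, because $(\theta,b,\psi)$ may be replaced by $(\theta+\pi,-b,\psi(-\,\cdot))$. This at most doubles the sums below.

**Proof of Theorem 3.1.** Take $\chi=1$ on $rD$, and let $T_{\mu Q}$ be the supremum of the left side of (3.3) over the cell $Q$. Multiplying (3.2) by $\chi$ gives
$$|c_\mu(f)|\le C_M2^{-jM}\|f\|_2+\sum_QT_{\mu Q}\beta_Q .$$
The first term is harmless, as there are $O(4^j)$ elements at scale $j$.

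Within a cell, $\Lambda$ varies by a bounded factor and the last bracket of (3.3) by a factor at most $C\Lambda$. Since $M$ is arbitrary, $T_{\mu Q}$ obeys (3.3) evaluated at a fixed point of $Q$.

Fix $Q$. A large negative power of the last bracket has bounded sum over $k$. A large negative power of $\Lambda$ has bounded sum over $(j,\ell)$. Any positive power of $\kappa_\mu$ has bounded sum over $I$, because each dyadic length occurs at most four times. Hence
$$\sum_\mu T_{\mu Q}^p\le C\quad(p>0),\qquad \sum_\mu T_{\mu Q}\,\kappa_\mu^{-(p-1)/2}\le C\quad(p<2). \tag{3.4}$$

Now fix $\mu$. Summing the last factor of (3.3) over $b\in a\mathbb Z$ gives at most $C(1+1/(La))\le C\Lambda/\kappa_\mu$. Therefore $\sum_QT_{\mu Q}\le C\kappa_\mu^{-1/2}$.

For $p\le1$, the first bound in (3.4) shows that $T$ is bounded on $\ell_p$. For $1<p<2$, Hölder's inequality gives
$$\Big(\sum_QT_{\mu Q}\beta_Q\Big)^p\le C\kappa_\mu^{-(p-1)/2}\sum_QT_{\mu Q}\beta_Q^p,$$
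and the second bound applies. Real interpolation gives the weak spaces. □

Let $f_n$ keep the $n$ largest terms in the expansion of $f$. It is a sum of $n$ ridge functions.

**Corollary 3.3.** *(i) Let $1\le p<\infty$ and $s>(2/p-1)_+$. Suppose $f$ vanishes outside $rD$, $\|f\|_2\le1$, and $\|R_j\|_{L_p}\le2^{-j(s+1)}$ for $j\ge0$. Then $\|f-f_n\|_2\le Cn^{-s/2}$.*

*(ii) If $f=\chi1_{\{u_\theta\cdot x>b\}}$, then $\|f-f_n\|_2\le C_Mn^{-M}$ for every $M$, uniformly in $\theta$ and $b$.*

Part (i) covers the ridge spaces $R^s_{p,q}$ for all $q$, with the rate of [3, Theorem 9.2].

**Proof:** (i) The cells with $|b|>2$ contribute a sequence bounded in every $\ell_t$, $t>0$. There are $O(4^j)$ other cells at scale $j$, and Hölder's inequality gives $\sum\beta_Q^p\le C4^j\|R_j\|_{L_p}^p$ at that scale. The number of them with $\beta_Q>\epsilon$ is thus at most
$$C\sum_j4^j\min\big(1,\epsilon^{-p}2^{-jp(s+1)}\big)\le C\epsilon^{-2/(s+1)}.$$
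So $c(f)$ is bounded in weak $\ell_{2/(s+1)}$, and Parseval's identity gives the rate.

(ii) A step function is a function with bounded derivatives plus a Meyer wavelet series with coefficients $O(2^{-j/2}(1+|k-2^jb|)^{-M})$, $j\ge0$. By Lemma 3.2 and the first bound in (3.4), $c(f)$ is bounded in every $\ell_p$. □

## §4. The Price of Orthogonality

### 4.1 A Balian–Low phenomenon

The elements of (3.1) with small $\kappa_\mu$ have many oscillations. Could a better construction avoid them?

**Definition 4.1.** *A family of unit-norm ridge functions on $D$ is localized of order $m$ if there is a constant $K$ with the following property. For each member there are $\delta\in(0,1]$, $\phi_0\in[0,\pi]$ and a choice of the constant in (2.3) such that*
$$\int_0^\pi\Big(1+\frac{|\phi-\phi_0|}{\delta}\Big)^m\big(\delta^{-2}|H|^2+|H'|^2\big)\,d\phi+\sum_\tau(\delta\tau)^{1/2}|\alpha_\tau|^2\le K. \tag{4.1}$$

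The second term asks for only a quarter of a derivative. No grid is prescribed, and the profiles may all be different. The Appendix checks that ordinary normalized ridgelets are localized of every order. By (7.1), so are the elements of (3.1) with $\kappa_\mu\ge\epsilon$, for each fixed $\epsilon>0$.

**Theorem 4.2.** *If $m>1$, no orthobasis of $L_2(D)$ consisting of real or complex ridge functions is localized of order $m$. There is a real one which is localized of every order $m<1$.*

For the second assertion, use in (3.1) the single block $I=B_j$ with $w_I=1_I$. Summation by parts gives $2^j|H|+|H'|\le C2^{j/2}(1+2^j|\phi-\phi_k|)^{-1}$ on $[0,\pi]$. Hence (4.1) holds with $\delta=2^{-j}$ when $m<1$.

### 4.2 Why does the obstruction hold?

An orthobasis determines a unitary map from positive to negative frequencies on the circle. Localization makes this map nearly commute with multiplication by a function of winding number one. But that multiplication has index $-1$ on positive frequencies and $+1$ on negative ones. Related index obstructions are known for wavelets in Hardy spaces [1] and for Wannier functions [13].

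### 4.3 Proof of the obstruction

Suppose $(\rho_i)$ is an orthobasis localized of order $m>1$, with directions $\theta_i$ and traces $G_i$. We may assume each scale $\delta_i$ is of the form $2^{-j}$.

Let $\mathcal H=H^{1/2}(\mathbb T)$, with $\|F\|^2=4\pi\sum\max(1,|\tau|)|\hat F(\tau)|^2$. Let $P_\pm$ project onto the subspaces $\mathcal H_\pm$ of positive and negative frequencies.

*Step 1: the unitary map.* By (2.3), $P_\pm G_i$ has coordinates $\alpha_{i\tau}\tau^{-1/2}e^{\mp\mathrm i\tau\theta_i}$ in the natural orthobasis of $\mathcal H_\pm$. Up to the factor $e^{\mp\mathrm i\theta_i}$, these are the inner products of $\rho_i$ with the orthonormal functions $\sqrt{\tau/\pi}\,(x_1\pm\mathrm ix_2)^{\tau-1}$. A projection of an orthobasis is a Parseval frame, so $(P_\pm G_i)$ is a Parseval frame of $\mathcal H_\pm$. By (2.2),
$$\langle P_+G_i,P_+G_{i'}\rangle-\langle P_-G_i,P_-G_{i'}\rangle=-2\mathrm i\sin(\theta_i-\theta_{i'})\langle\rho_i,\rho_{i'}\rangle=0 .$$
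The two frames have the same Gram matrix. Therefore
$$X=\sum_i\langle\,\cdot\,,P_+G_i\rangle P_-G_i$$
is unitary from $\mathcal H_+$ onto $\mathcal H_-$.

*Step 2: counting.* Call $\xi_i^1=\theta_i+\phi_{0,i}$ and $\xi_i^2=\theta_i-\phi_{0,i}$ the ends of $\rho_i$. For $\delta=2^{-j}$, cut $\mathbb T$ into $2^j$ equal arcs. We claim that, given two such arcs $J$ and $J'$, at most $C$ elements of scale $\delta$ have $\xi^1\in J$ and $\xi^2\in J'$.

Their parameters $(\theta,\phi_0)$ lie in $O(\epsilon^{-2})$ squares of side $\epsilon\delta$. Fix one square, with center $(\theta_*,\phi_*)$. Let $S$ restrict a function to the $R\delta$-neighborhood of $\pm\phi_*$ and then project it onto the frequencies $|\tau|\le R/\delta$. By (4.1), $\|H_i'-SH_i'\|_2\le1/10$ for a suitable $R=R(K)$.

The Hilbert–Schmidt norm of $S$ is at most $CR$. So the image of the unit ball under $S$ is covered by a bounded number of balls of radius $1/10$. If the square held more elements than this number, two would have $\|\alpha_i-\alpha_{i'}\|_{\ell_2}\le2/5$.

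By (2.2) and (4.1), rotating $\rho_i$ through an angle at most $\epsilon\delta$ moves it by a squared distance at most $C\sum(\epsilon\delta\tau)^{1/2}|\alpha_{i\tau}|^2\le CK\sqrt\epsilon$. For small $\epsilon$ we get $\|\rho_i-\rho_{i'}\|_2<1$, contrary to orthonormality. This proves the claim.

*Step 3: molecules.* Fix $\eta\in(0,1]$ with $m'=m-2\eta>1$. For an arc $J$ of scale $\delta$, call $F$ a molecule at $J$ if
$$\int_{\mathbb T}\big(1+\operatorname{dist}(\xi,J)/\delta\big)^{m'}\big(\delta^{-1}|F|^2+\delta|F'|^2\big)\,d\xi\le1 .$$
For $h\in\mathcal H$, let $h_J$ be the supremum of $|\langle h,F\rangle|$ over these molecules. Then, summing over all scales,
$$\sum_Jh_J^2\le C\|h\|^2. \tag{4.2}$$

Indeed, choose a molecule $F_J$ at each arc, and let $F_j=\sum c_JF_J$, summed over the arcs of scale $2^{-j}$. Since $m'>1$, Cauchy–Schwarz gives $2^j\|F_j\|_2^2+2^{-j}\|F_j'\|_2^2\le C\sum|c_J|^2$. Also $\sum_{j\ge0}(2^j+2^{-j}\tau^2)^{-1}\le C/\max(1,|\tau|)$. Cauchy–Schwarz at each frequency now gives $\|\sum_jF_j\|^2\le C\sum_J|c_J|^2$, and (4.2) follows by duality.

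Let $d_\nu$ be the distance to $\xi_i^\nu$. Split $G_i=G_i^1+G_i^2$, where $G_i^1$ is $G_i$ times the function $\frac12+(d_2-d_1)/(2\delta_i)$ truncated to $[0,1]$. Let $J$ be the arc of scale $\delta_i$ containing $\xi_i^\nu$. By (4.1), $G_i^\nu$ is $C\delta_i^{1/2}$ times a molecule at $J$. If $\zeta$ is smooth, then $|\zeta-\zeta(\xi_i^\nu)|\le C_\zeta d_\nu^\eta$. Hence $(\zeta-\zeta(\xi_i^\nu))G_i^\nu$ is $C_\zeta\delta_i^{1/2+\eta}$ times a molecule at $J$.

*Step 4: the commutator.* By Step 2, an arc of scale $\delta$ contains ends of at most $C/\delta$ elements of that scale. With Step 3, this shows that $\Pi=\sum_i\langle\,\cdot\,,G_i\rangle G_i$ is bounded on $\mathcal H$. Note that $X=P_-\Pi P_+$.

Let $\zeta$ be smooth and unimodular, with winding number one, and equal to $1$ outside an arc $A$. Write $M_\zeta$ for multiplication by $\zeta$. Then
$$\langle(M_\zeta\Pi-\Pi M_{\bar\zeta}^*)h,g\rangle=\sum_i\Big(\langle h,G_i\rangle\langle\zeta G_i,g\rangle-\langle h,\bar\zeta G_i\rangle\langle G_i,g\rangle\Big).$$
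Discard the finitely many terms with $\delta_i>\delta_0$. In the others, replace $\zeta$ by $\zeta(\xi_i^\nu)$ on $G_i^\nu$. By Steps 2 and 3, the error is at most $C_\zeta\delta_0^\eta\|h\|\|g\|$. What remains is
$$\sum_{\delta_i\le\delta_0}\ \sum_{\nu\ne\nu'}\big(\zeta(\xi_i^{\nu'})-\zeta(\xi_i^\nu)\big)\langle h,G_i^\nu\rangle\langle G_i^{\nu'},g\rangle .$$

At scale $\delta$ this is at most $C\delta\sum h_Jg_{J'}$, summed over the pairs of arcs of which at least one meets $A$. There are at most $C(|A|+\delta)\delta^{-2}$ such pairs. By Cauchy–Schwarz and (4.2), the total is at most $C(|A|+\delta_0)^{1/2}\|h\|\|g\|$, with $C$ independent of $\zeta$. Letting $\delta_0\to0$ shows that $M_\zeta\Pi-\Pi M_{\bar\zeta}^*$ has essential norm at most $C|A|^{1/2}$. Choose $A$ so that this is less than one.

Under the Fourier multiplier identifying $\mathcal H$ with $L_2(\mathbb T)$, the operator $M_\zeta$ changes by a compact operator. So, modulo compact operators, $M_\zeta$ is unitary, equals $M_{\bar\zeta}^*$ and commutes with $P_\pm$. The Toeplitz operators $T_\pm=P_\pm M_\zeta P_\pm$ have indices $\mp1$ [7, Chapter 7].

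Thus $T_-X$ and $XT_+$ are unitary modulo compact operators, and their difference has essential norm less than one. They must have the same index. Their indices are $1$ and $-1$, a contradiction. □

## §5. Beyond the Disk

**Theorem 5.1.** *Let $\Omega$ be a bounded convex domain whose boundary is a finite union of segments and $C^2$ arcs of nonvanishing curvature. Then $L_2(\Omega)$ has an orthobasis of real ridge functions.*

In view of (2.1), we shall build a space of traces on which $\omega$ vanishes, adding finitely many dimensions at a time. Functions in this section are real unless stated otherwise.

### 5.1 Definitions

Let $x_\theta^\pm(b)$ be the ends of the chord $u_\theta\cdot x=b$, and let $\iota_\theta$ exchange them. This involution is familiar from John [11].

Apart from finitely many exceptional $\theta$, each supporting line perpendicular to $u_\theta$ touches $\Omega$ either at a corner with both sides transversal, or at a smooth point of nonzero curvature. Near that point, in arclength $s$, the quantity $|db/ds|$ is comparable to $1$ or to $|s|$, respectively. Hence $\iota_\theta$ is bi-Lipschitz, and the length of a chord is at most $C_\theta|db/ds|$ at either end. The second fact shows that an $\iota_\theta$-invariant function in $H^1(\partial\Omega)$ is the trace of a ridge function in $L_2(\Omega)$.

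Let $\mathcal L_\theta$ be the space of traces $G$ of direction $\theta$ with $[G]:=\|\gamma'\|_{L_2(db)}<\infty$. Since $|db/ds|\le1$, we have
$$\|G'\|_{L_2(\partial\Omega)}+\|\rho\|_{L_2(\Omega)}\le C[G],\qquad|\omega(G,\tilde G)|\le C[G][\tilde G].$$
Let $\|G\|_{1/2}$ be the least value of $\|\nabla v\|_2$ over extensions $v$ of $G$. This is a Hilbert norm modulo constants, and $|\omega(G,\tilde G)|\le\|G\|_{1/2}\|\tilde G\|_{1/2}$.

Call $W$ *admissible* if it is a finite-dimensional subspace of $H^1(\partial\Omega)$ which contains the constants and on which $\omega$ vanishes. Let $\mathcal M(W)$ be the closed span of the ridge functions with trace in $W$. Put
$$\|G\|_W=\inf_{w\in W}\|G-w\|_{1/2},\qquad q_\theta(G)=\|G(x_\theta^+)-G(x_\theta^-)\|_{L_2(db)}.$$

Let $Z$ consist of the exceptional directions and of those for which $q_\theta$ vanishes on a nonconstant element of $W$. The set $Z$ is closed, because $q_\theta^2$ is a quadratic form on $W$ depending continuously on $\theta$. It is countable, because its nonexceptional points give mutually orthogonal nonzero ridge functions by (2.1).

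Fix $\varphi\in C_0^\infty(\Omega)$ of norm one, and let $e(W)=\operatorname{dist}(\varphi,\mathcal M(W))^2$. For a boundary function $G$ put
$$\lambda_\theta(G)=-\int_\Omega G\big(x_\theta^+(u_\theta\cdot x)\big)\;u_\theta\cdot\nabla\varphi(x)\,dx .$$
This equals $\langle\rho,\varphi\rangle$ when $G$ is the trace of a ridge function $\rho$ of direction $\theta$. Both $q_\theta(G)$ and $|\lambda_\theta(G)|$ are at most a constant times $\|G\|_{1/2}$, uniformly in $\theta$.

### 5.2 Proof of the theorem

The first lemma supplies ridge functions which correlate with $\varphi$.

**Lemma 5.2.** *There is a finite measurable function $P\ge0$ on $[0,\pi]$, vanishing on $Z$, with $\int P\ge e(W)^2$ and the following property. Whenever $P(\theta)>0$, some $G_\theta\in\mathcal L_\theta$ obeys*
$$\omega(G_\theta,W)=0,\qquad\lambda_\theta(G_\theta)=P(\theta),\qquad\|G_\theta\|_W^2\le2P(\theta).$$

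The second makes them exactly orthogonal. Its proof is in the Appendix.

**Lemma 5.3.** *There is a finite cover of $[0,\pi]$ by intervals, depending only on $\Omega$, with the following property. For each interval $A$ of the cover, each $W$ and each $\varphi$, there is a function $h_0>0$ on $A$ such that the following holds. Let $\theta_i\in A$ be $1/N$-separated, with $N\ge1$ and $h_0(\theta_i)\ge1/N$. Let $G_i\in\mathcal L_{\theta_i}$. Suppose the matrix $(\omega(G_i,G_j))$ has trace norm at most $t$, and $\sum[G_i]^2\le Nt$. Then there are $F_i\in\mathcal L_{\theta_i}$ with*
$$\omega(F_i,F_j)=0,\quad\omega(F_i-G_i,W)=0,\quad\lambda_{\theta_i}(F_i-G_i)=0,\quad\sum_i[F_i]^2\le C_\Omega Nt .$$

It is essential that $C_\Omega$ does not depend on $W$.

**Proof of Theorem 5.1.** Let $e=e(W)>0$. Some interval $A$ of the cover has $\int_AP\ge ce^2$. Let $A_N$ be the set of $\theta\in A$ with
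$$0<P(\theta)\le N,\qquad[G_\theta]^2\le NP(\theta),\qquad h_0(\theta)\ge1/N.$$
These sets increase to $A\cap\{P>0\}$. For large $N$, the outer measure of $A_N$ with respect to $P\,d\theta$ is therefore at least $ce^2/2$.

Cut $A$ into consecutive intervals of length $1/N$. In each one meeting $A_N$, choose a point of $A_N$ where $P$ is at least half its supremum over the intersection. Keeping either the even or the odd intervals, we get $1/N$-separated points $\theta_i$ with
$$S:=\sum_iP(\theta_i)\ge cNe^2 .$$

The matrix $(\omega(G_{\theta_i},G_{\theta_j}))$ is unchanged if elements of $W$ are subtracted from the $G_{\theta_i}$. Its trace norm is therefore at most $\sum\|G_{\theta_i}\|_W^2\le2S$. Apply Lemma 5.3 with $t=2S$. Then $W'=W+\operatorname{span}(F_i)$ is admissible.

Let $\rho_i$ be the ridge function with trace $F_i$. By (2.1), the $\rho_i$ are orthogonal to each other. They are also orthogonal to $\mathcal M(W)$, because $\theta_i\notin Z$. Hence
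$$e(W)-e(W')\ge\sum_i\frac{P(\theta_i)^2}{\|\rho_i\|_2^2}\ge\frac{S^2}{CNS}\ge c\,e(W)^2,$$
where $c$ depends only on $\Omega$.

Start with the constants and repeat this step, visiting infinitely often each $\varphi$ in a countable dense set of unit test functions. For each of them $e$ tends to zero. Let $W_\infty$ be the union of the admissible spaces obtained. The ridge functions with trace in $W_\infty$ span a dense subspace, and those with different directions are orthogonal. It remains to choose an orthobasis in the closed span of those with each direction. □

### 5.3 Proof of Lemma 5.2

Here we allow complex functions. Let $\partial,\bar\partial=\frac12(\partial_1\mp\mathrm i\partial_2)$, and let $\mathcal E$ consist of the $v\in H^1(\Omega)$ with boundary value in $W+\mathrm iW$. For $v,\tilde v\in H^1(\Omega)$ we have
$$\omega(v,\bar{\tilde v})=2\mathrm i\big(\langle\bar\partial v,\bar\partial\tilde v\rangle-\langle\partial v,\partial\tilde v\rangle\big). \tag{5.1}$$
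So $\|\partial v\|_2=\|\bar\partial v\|_2=\frac12\|\nabla v\|_2$ on $\mathcal E$, and the spaces $\partial\mathcal E$ and $\bar\partial\mathcal E$ are closed. Define a partial isometry $T$ by $T\partial v=\bar\partial v$ for $v\in\mathcal E$, and $T=0$ on $(\partial\mathcal E)^\perp$.

Put $z=e^{2\mathrm i\theta}$. The operator $\bar\partial-z\partial$ is a unimodular multiple of differentiation along the chords perpendicular to $u_\theta$. Hence $\ker(T-z)$ lies in the complexification of $\mathcal M(W)$.

Let $\varphi_k=T^k\varphi$ and $\varphi_{-k}=T^{*k}\varphi$ for $k\ge0$. Since $T$ is a contraction, $\langle\varphi_k,\varphi\rangle=\int z^k\,d\nu$ for a probability measure $\nu$ on the circle [18, Chapter I]. By the mean ergodic theorem, $\nu\{z\}$ is the squared norm of the projection of $\varphi$ onto $\ker(T-z)$. These kernels are mutually orthogonal and $Z$ is countable. Viewing $\nu$ as a measure on directions, we conclude that
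$$\nu(Z^c)\ge e(W). \tag{5.2}$$

For $k\ge0$ write $\varphi_k=\partial y_k+h_k$, with $y_k\in\mathcal E$ and $h_k\perp\partial\mathcal E$. Then $h_k$ is holomorphic. Let $v_k$ be $y_k$ plus a holomorphic primitive of $h_k$. For $k<0$ write $\varphi_{k+1}=\bar\partial y_k+h_k$ with $h_k\perp\bar\partial\mathcal E$, and use an antiholomorphic primitive. Normalize $v_k$ to have mean zero. In both cases,
$$\partial v_k=\varphi_k,\qquad\bar\partial v_k=\varphi_{k+1},\qquad\omega(v_k,W)=0,$$
the last by (5.1). Since $\|h_k\|_2^2=\big|\|\varphi_k\|_2^2-\|\varphi_{k+1}\|_2^2\big|$, telescoping gives $\sum_k\|v_k\|_W^2\le2\sum_k\|h_k\|_2^2\le4$.

Form the Abel means $\Gamma_{r,\theta}=\sum_kr^{|k|}z^{-k}v_k$, $r<1$. Then $\langle\partial\Gamma_{r,\theta},\varphi\rangle$ is the Poisson integral of $\nu$. Further,
$$(\bar\partial-z\partial)\Gamma_{r,\theta}=\sum_k\big(r^{|k-1|}-r^{|k|}\big)z^{1-k}\varphi_k .$$
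Call the $L_2(\Omega)$ norm of this function $\epsilon_r(\theta)$. By Plancherel's theorem, $\epsilon_r\to0$ in $L_2(d\theta)$ as $r\to1$. Integration along chords gives
$$q_\theta(\Gamma_{r,\theta})+\big|\langle\partial\Gamma_{r,\theta},\varphi\rangle-\tfrac12e^{-\mathrm i\theta}\lambda_\theta(\Gamma_{r,\theta})\big|\le C_\varphi\,\epsilon_r(\theta). \tag{5.3}$$

Plancherel's theorem also shows that $\Gamma_{r,\theta}$ converges in mean square for $\|\cdot\|_W$. Since $W$ has finite dimension, on each compact subset of $Z^c$ we have
$$\|G\|_{1/2}\le C\big(\|G\|_W+q_\theta(G)\big).$$
So the boundary values of $\Gamma_{r,\theta}$ converge in mean square for $\|\cdot\|_{1/2}$ on such subsets. The limit $\Gamma_\theta$ is $\iota_\theta$-invariant and obeys $\omega(\Gamma_\theta,W)=0$ for almost every $\theta$. Also $\int_0^\pi\|\Gamma_\theta\|_W^2\,d\theta\le4\pi$.

By (5.3), the restriction of $\nu$ to $Z^c$ is $(2\pi)^{-1}|\lambda_\theta(\Gamma_\theta)|\,d\theta$. Put $P(\theta)=|\lambda_\theta(\Gamma_\theta)|^2/\|\Gamma_\theta\|_W^2$, with $P=0$ where $\Gamma_\theta$ is constant and on the excluded null sets. Cauchy–Schwarz and (5.2) give $\int P\ge\pi e(W)^2$.

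Suppose $P(\theta)>0$. The real or the imaginary part $G$ of $\Gamma_\theta$ obeys $\lambda_\theta(G)^2\ge P(\theta)\|G\|_W^2>0$. Lipschitz functions vanishing near the two fixed points of $\iota_\theta$ are dense in $H^{1/2}(\partial\Omega)$. Averaging them under the bi-Lipschitz map $\iota_\theta$ shows that $\mathcal L_\theta$ is dense among invariant functions. Density persists under the finitely many continuous constraints $\omega(\cdot,W)=0$. Approximating $G$ and rescaling gives $G_\theta$. □

## §6. Discussion

On the disk, any two of the following are compatible: completeness, orthogonality, and uniform localization of true ridge functions. Theorem 4.2 says that all three together are not. Theorem 3.1 says that this conflict costs nothing in approximation order. A ridgelet of scale $2^{-j}$ has coefficients of size $(2^{-j}L)^{1/2}$ on the blocks of length $L$, and these sizes form a geometric series.

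Some questions are left open. We have not treated the endpoint $m=1$ of Theorem 4.2. The bases of Theorem 5.1 are not explicit, and we claim no sparsity for them. In particular, we do not know whether the square carries a basis as in Theorem 3.1. Finally, our proofs are two-dimensional: they use the fact that (2.1) involves a single skew form.

## §7. Appendix

### 7.1 Proof of Lemma 3.2

Write $\rho_\mu=g(t)$ with $t=u_{\theta_{j\ell}}\cdot x$, and take the constant in (2.3) to be zero. Both $H'$ and $2^jH$ are sums of eight terms of the form
$$L^{-1/2}\sum_\tau A(\tau)e^{\mathrm i\tau(\pm\phi\pm\phi_k)},$$
with unimodular factors. Each $A$ is supported in an interval of length $2L$ and has $A^{(n)}=O(L^{-n})$. Poisson summation gives
$$2^j|H(\phi)|+|H'(\phi)|\le C_ML^{1/2}\big(1+L|\phi-\phi_k|\big)^{-M},\qquad0\le\phi\le\pi. \tag{7.1}$$
On $|t|\le r'$ the same bound holds for $g=-H'/\sin\phi$. Since $\sum|\alpha_\tau|\le CL^{1/2}$, we also have $|g^{(n)}|\le C_n2^{jn}L^{1/2}$ there.

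Let $\mathcal I$ be the left side of (3.3), and put $y=(u_\theta\cdot x-b)/a$. For any rapidly decreasing $\Psi$ we have $\int_Da^{-1/2}|\Psi(y)|\,dx\le Ca^{1/2}$. Since $|t-b|\le a|y|+|\vartheta|$ and $L\le2^j$,
$$1+L|\Phi(b)-\phi_k|\le C\Lambda^2(1+|y|)\big(1+L|\Phi(t)-\phi_k|\big).$$
Therefore
$$\mathcal I\le C_M(aL)^{1/2}\Lambda^{2M}\big(1+L|\Phi(b)-\phi_k|\big)^{-M}. \tag{7.2}$$

The trivial bound is $C(aL)^{1/2}$. We improve it by integrating by parts in three ways. Recall that $\psi$ has Schwartz primitives of all orders.

1. Along the ridges of $\rho_\mu$, integrate $\psi$ and differentiate $\chi$. This gains $(a/|\vartheta|)^M$.
2. In the direction $u_\theta$, integrate $\psi$ and differentiate $\chi\rho_\mu$. This gains $(2^ja)^M$.
3. The operator $\mathcal D=(t^2-1)\partial_t^2+3t\partial_t+1$ satisfies $\mathcal DU_{\tau-1}=\tau^2U_{\tau-1}$. So $g=\mathcal D^Mg_M$, with $|g_M|\le C2^{-2jM}L^{1/2}$ on $|t|\le r'$. Moving $\mathcal D^M$ onto $\chi\psi_{a,\theta,b}$ gains $(2^ja)^{-2M}$.

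Together these give $\mathcal I\le C_{M'}(aL)^{1/2}\Lambda^{-M'}$ for every $M'$. Take the geometric mean with (7.2), and use $aL\le\kappa_\mu\Lambda$. This proves (3.3). The third integration by parts also proves the bound for $\chi h$. □

### 7.2 Ridgelets are localized

Let $\psi=\Psi'$ with $\Psi$ Schwartz, and suppose $\psi$ vanishes identically on neither $[-1,0]$ nor $[0,1]$. We show that the $\psi_{a,\theta,b}$ with $0<a\le1$ and $|b|\le1$, normalized in $L_2(D)$, are localized of every order.

Put $\phi_0=\arccos b$, $\ell=\sin\phi_0+\sqrt a$ and $\delta=a/\ell$. Restricting the integral to the side of the line $u_\theta\cdot x=b$ which contains the origin gives $\|\psi_{a,\theta,b}\|_{L_2(D)}^2\ge c\ell$. So $H=c_0\Psi(y)$, with $y=(\cos\phi-b)/a$ and $|c_0|\le C\sqrt\delta$.

With $d=1+|\phi-\phi_0|/\delta$, we have
$$1+|y|\ge cd,\qquad|y'|\le Cd/\delta,\qquad|y''|\le\delta^{-2}.$$
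Thus $|H^{(n)}|\le C_M\delta^{1/2-n}d^{-M}$ for $n\le2$. Since $\sum\tau^2|\alpha_\tau|^2=\int_0^{2\pi}|H''|^2$, this gives (4.1).

### 7.3 Proof of Lemma 5.3

We cancel the error by adding thin ridge functions, and then iterate with thinner ones. The pattern is that of Nash [15].

*The cover.* Fix a disk of radius $2r_0$ in $\Omega$. By compactness, $[0,\pi]$ is covered by finitely many short intervals $A$, each with a boundary arc $J$ of diameter less than $r_0$, such that for $\theta\in A$ every chord perpendicular to $u_\theta$ with an end in $J$ meets the concentric disk of radius $r_0$.

These chords have length at least $2r_0$, and by convexity they are uniformly transversal to the boundary. So $b$ is a uniformly bi-Lipschitz parameter on the disjoint arcs $J$ and $\iota_\theta J$, and
$$|\iota_\theta x-\iota_{\theta'}x|\ge c|\theta-\theta'|,\qquad x\in J,\quad\theta,\theta'\in A. \tag{7.3}$$

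*Beams.* Fix $\eta_1,\eta_2\in C_0^\infty(0,1)$ of mean zero, with $\int\eta_1\eta_2'=1$. Parametrize $J$ by positively oriented arclength $s$. Let $y$ be uniformly distributed in its first half, and let $h$ be small.

Given real numbers $p$ and $q$, put $\eta=(p\eta_1+q\eta_2)((s-y)/h)$ and $\sigma^2=p^2+q^2$. The *beam* $B=\eta+\eta\circ\iota_\theta$ belongs to $\mathcal L_\theta$. Its supremum and total variation are at most $C\sigma$, and $[B]^2\le C\sigma^2/h$. Its support has length $O(h)$, and meets a given arc of length $O(h)$ with probability $O(h)$.

For $G\in\mathcal L_\theta$, let $\Xi_\theta G$ be the vector consisting of $\lambda_\theta(G)$ and the numbers $\omega(G,w)$, with $w$ in a basis of $W$. Choose a linear right inverse $R_\theta$ from the range of $\Xi_\theta$ into $\mathcal L_\theta$.

Each entry of $\Xi_\theta B$ has the form $\int\eta f\,ds$ for a fixed $f\in L_2(J)$. As $\eta$ has mean zero, the entry is $o(h)\sigma$ in $L_2(dy)$. Hence there is $h_0(\theta)>0$ such that
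$$\mathbb E\,[R_\theta\Xi_\theta B]^2\le h^2\sigma^2\qquad\text{for }h\le h_0(\theta). \tag{7.4}$$
From now on, all constants depend only on $\Omega$.

*One step.* Let $h\le\epsilon/N$, with $\epsilon$ small. Suppose $(\omega(G_i,G_j))$ has trace norm at most $t$, and put $S=\sum[G_i]^2$. The normal form of a real skew matrix gives
$$-\omega(G_i,G_j)=\sum_a(p_{ai}q_{aj}-q_{ai}p_{aj}),\qquad\sum_{a,i}\sigma_{ai}^2\le t,\quad\sigma_{ai}^2=p_{ai}^2+q_{ai}^2 .$$
Take independent positions $y_a$ and independent random signs $\varepsilon_a$. Let $B_{ai}$ be the beam with position $y_a$, direction $\theta_i$ and coefficients $p_{ai},q_{ai}$. Put
$$H_i=\sum_a\varepsilon_aB_{ai},\qquad Y_i=R_{\theta_i}\Xi_{\theta_i}H_i,\qquad G_i^*=G_i+H_i-Y_i .$$
Then $\Xi_{\theta_i}G_i^*=\Xi_{\theta_i}G_i$.

For $i\ne j$, (7.3) shows that $B_{ai}$ and $B_{aj}$ overlap only in $J$. So $\omega(B_{ai},B_{aj})=p_{ai}q_{aj}-q_{ai}p_{aj}$, and this is trivially true for $i=j$. These terms cancel $\omega(G_i,G_j)$ exactly. The rest of $\omega(H_i,H_j)$ is
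$$E_{ij}=\sum_{a\ne a'}\varepsilon_a\varepsilon_{a'}\,\omega(B_{ai},B_{a'j}).$$

Each term of $E_{ij}$ is at most $C\sigma_{ai}\sigma_{a'j}$ in size, and is nonzero with probability $O(h)$. By Cauchy–Schwarz,
$$\mathbb E\,|\omega(G_i,B_{aj})|^2\le Ch\sigma_{aj}^2\;\mathbb E\!\int_{\operatorname{supp}B_{aj}}|G_i'|^2\le Ch^2\sigma_{aj}^2[G_i]^2 .$$
Averaging over the signs and using (7.4), we obtain
$$\mathbb E\sum E_{ij}^2\le Cht^2,\qquad\mathbb E\sum\omega(G_i,H_j)^2\le Ch^2tS,$$
$$\mathbb E\sum[H_i]^2\le Ct/h,\qquad\mathbb E\sum[Y_i]^2\le h^2t .$$

Choose an outcome in which each of the four sums is at most five times its bound. The terms of $(\omega(G_i^*,G_j^*))$ involving some $Y_i$ have Hilbert–Schmidt norm at most $Ch\sqrt t\,(\sqrt S+\sqrt{t/h})$. The matrix has order $O(N)$, so its trace norm $t^*$ is at most $C\sqrt N$ times its Hilbert–Schmidt norm. We conclude that
$$t^*\le C\sqrt N\big(\sqrt h\,t+h\sqrt{tS}\big),\qquad\Big(\sum[G_i^*-G_i]^2\Big)^{1/2}\le C\sqrt{t/h}. \tag{7.5}$$

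*Iteration.* At step $k=0,1,\dots$ take $h=\epsilon4^{-k}/N$. We claim that the trace norm before step $k$ is at most $16^{-k}t$.

While this holds, the increment at step $k$ is at most $C2^{-k}\sqrt{Nt/\epsilon}$. Hence $S\le CNt/\epsilon$ throughout, with $C$ independent of $k$ and $\epsilon$. Then (7.5) bounds the next trace norm by $C\sqrt\epsilon\,16^{-k}t$. The claim follows once $\epsilon$ is small enough, depending only on $\Omega$.

The increments are summable, so the iterates converge modulo constants to elements $F_i\in\mathcal L_{\theta_i}$. These have all the required properties. □
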